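\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\E{\mathbb E}
\def\Z{\mathbf Z}
\def\trans{^{\top}}
\def\calA{\mathcal A}
\def\calD{\mathcal D}
\def\calK{\mathcal K}
\def\calS{\mathcal S}
\def\indep{\perp\!\!\!\perp}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf Minimax Loss of Oracle Efficiency in Pairwise Residual Correlation Testing under Gaussian Additive Noise Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Residual correlation tests of conditional independence are efficient under the Gaussian additive noise model when the regression error $r$ is $o(n^{-1/4})$. At slower rates they can be biased for every pair of responses. We determine how much of this loss is unavoidable when all pairs among $p$ responses are tested and only the size of the regression errors is restricted. Suppose that the noise covariance is well conditioned, $r^2\log p$ is small, and $\nu=nr^4$ lies between a large constant and $p$. For dependence graphs with $O(p\nu)$ edges, the minimax expected number of pairs at which the oracle correlation is missed by more than a fixed fraction of $n^{-1/2}$ has order $p\nu\log(ep/\nu)$. The upper bound is attained by an exhaustive-search estimator that does not know $r$, and it also holds for random graphs of small constant density. No rank, eigengap or incoherence condition is imposed on the regression errors. Consequently, if $p\to\infty$, $r^2\log p\to0$ and the graph has $o(p^2)$ edges, efficiency at all but $o(p^2)$ pairs is attainable if and only if $r=o\{(p/n)^{1/4}\}$. For random graphs whose expected degree $s$ lies in a stated range, we also show that a semidefinite program attains the optimal order of signal strength for almost exact recovery, $(\log p/n)^{1/2}+r^2s^{-1/2}$.
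\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_p$ be random variables and let $\Z$ be a vector of covariates. We are interested in the hypotheses
\begin{equation}\label{eq:h0}
H_{0,jk}:\quad X_j\indep X_k\mid \Z,\qquad 1\le j<k\le p .
\end{equation}
A typical example is the graph of dependence that remains among asset returns after adjustment for market factors. Under the Gaussian additive noise model (GANM), each $X_j$ is an unknown function of $\Z$ plus noise, and the noise vector is Gaussian and independent of $\Z$. Then \eqref{eq:h0} says that two noise coordinates are uncorrelated, and the usual test is based on the correlation of fitted residuals.

The validity of such tests rests on the accuracy of the regressions. For a single pair, \citet{shah2020hardness} showed that conditional independence cannot be tested without assumptions, and justified a residual covariance test under a product condition on the regression errors. Under GANM, \citet{tang2026} proved that the cross-fitted residual Pearson correlation is semiparametrically efficient if the root mean squared errors are $o(n^{-1/4})$. It is then equivalent to the oracle correlation computed from the true noise. They also described the bias caused by inaccurate regressions, and applied their test to all pairs in a set of stocks.

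For one pair and black-box fits, the product of the errors is a real barrier; see \citet{balakrishnan2023} and, for Gaussian noise, \citet{jin2025}. \citet{gu2026} refine the product rate by separating stochastic error from approximation error, but the product of the approximation errors remains. \citet{thams2026} treat a related bias by sensitivity analysis.

These results concern one pair at a time. If every regression has error $r\gg n^{-1/4}$, all the ordinary residual correlations can have bias of order $r^2$, far above their standard error. It is natural to ask whether every procedure must then lose all of the tests \eqref{eq:h0}, and if not, how many it must lose.

In this paper, we answer this question up to constant factors. Put $\nu=nr^4$. Assume that the eigenvalues of the noise covariance are bounded away from zero and infinity, $r^2\log p$ is small, $C\le\nu\le p$, and the dependence graph has $O(p\nu)$ edges. Then the minimax expected number of pairs at which the oracle correlation is missed by more than a fixed fraction of $n^{-1/2}$ has order
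\begin{equation}\label{eq:main}
p\,\nu\log(ep/\nu).
\end{equation}
Thus the average number of affected partners of a variable depends on $p$ only through a logarithm. If $r=n^{-1/5}$ and $p=n^2$, for example, it has order $n^{1/5}\log n$, out of about $n^2$ partners. The upper bound also holds for Erd\H os--R\'enyi graphs of small constant density, where true edges can far outnumber the affected pairs.

Two further results accompany \eqref{eq:main}. First, for graphs with $o(p^2)$ edges, and with $p\to\infty$ and $r^2\log p\to0$, the exact condition for efficiency at almost all pairs is $r=o\{(p/n)^{1/4}\}$. When $p\ge n$, a logarithmic regression rate is therefore enough. Second, in a random graph whose expected degree $s$ lies in the range of Theorem \ref{thm:graph}, regression error raises the signal needed for almost exact recovery by $r^2s^{-1/2}$, rather than by $r^2$.

Regression errors act like hidden confounders, so the closest work is on covariance estimation under latent factors. That literature uses pervasive factors \citep{fan2013}, low rank and incoherence \citep{candes2011,chandrasekaran2012}, or separation of the confounding eigenvalues from those of the noise \citep{shah2020rsvp}. Errors of fitted regressions need have none of these properties. Nuclear-norm methods allow approximately low rank and give Frobenius-norm bounds \citep{agarwal2012}. We apply that standard argument in Proposition \ref{prop:spectral}. Its bound on the number of affected pairs contains the term $p(p\nu)^{1/2}$, which exceeds \eqref{eq:main} by nearly $(p/\nu)^{1/2}$.

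Our proof of the sharp bound combines random hyperplane rounding \citep{goemans1995}, minimum distance selection \citep{yatracos1985} and Gaussian decoupling \citep{arcones1993}. The compressibility of Gram matrices is well known \citep{alon2017}. The additional step is to localize the disagreement between two compressed matrices to a subgraph whose description length is smaller than the evidence it carries.

The results have two limitations. The affected pairs are unknown, so no guarantee is given for a pair named in advance. Also, the estimator attaining \eqref{eq:main} uses exhaustive search, and we do not know whether that order is attainable in polynomial time. The procedures in Proposition \ref{prop:spectral} and Theorem \ref{thm:graph} do run in polynomial time.

Section \ref{sec:model} describes the model and the estimator. Section \ref{sec:theory} gives the upper and lower bounds and their consequences for inference. Section \ref{sec:graph} treats graph recovery. The proofs are collected in the Supplementary Materials.

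\section{Model and Estimator Construction}\label{sec:model}

\subsection{Gaussian Additive Noise Model with Many Responses}

We observe
\[
X_{ij}=m_j(\Z_i)+\epsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,p .
\]
The rows of the matrix $E=(\epsilon_{ij})$ are independent $N(0,\Sigma)$ vectors, independent of the covariates. Let $\calS(\kappa)$ be the set of covariance matrices with eigenvalues in $[1/\kappa,\kappa]$. Write $\rho_{jk}$ for the correlations of $\Sigma$. The dependence graph $H(\Sigma)$ is the set of unordered pairs $\{j,k\}$, $j\ne k$, with $\Sigma_{jk}\ne0$. These are exactly the pairs for which \eqref{eq:h0} fails.

Let $\wh m_1,\dots,\wh m_p$ be fits obtained from independent data. We condition on the fits and on the covariates. The residual matrix is then
\begin{equation}\label{eq:model}
W=D+E,\qquad D_{ij}=m_j(\Z_i)-\wh m_j(\Z_i),
\end{equation}
where $D$ is fixed and unknown. Our only assumption on it is
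\[
D\in\calD(r)=\Big\{D:\ \max_{j\le p}\,n^{-1}\sum_{i=1}^nD_{ij}^2\le r^2\Big\}.
\]
At distinct covariate values, every such matrix arises from some regression functions. As in the structure-agnostic framework of \citet{balakrishnan2023}, the fits are taken as given, and an estimator is any function of $W$. Our main condition is
\begin{equation}\label{eq:cond}
p\ge2,\qquad \nu=nr^4\ge1,\qquad r^2\log p\le c_0,
\end{equation}
for a small constant $c_0$. The requirement $\nu\ge1$ says that the error bound $r$ is at least $n^{-1/4}$.

\subsection{Oracle Benchmark}

Define
\[
S=n^{-1}W\trans W,\quad S^\circ=n^{-1}E\trans E,\quad \Delta=n^{-1}D\trans D,\quad K=n^{-1}(D\trans E+E\trans D),
\]
so that $S=S^\circ+\Delta+K$. The oracle correlation is $\rho^\circ_{jk}=S^\circ_{jk}/(S^\circ_{jj}S^\circ_{kk})^{1/2}$. We measure an estimator $\wh\rho$ by
\[
N_t(\wh\rho)=\#\big\{j<k:\ n^{1/2}|\wh\rho_{jk}-\rho^\circ_{jk}|>t\big\}.
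\]
At every pair not counted by $N_t$, the Wald statistic is within $t$ of the oracle Wald statistic. The count covers both true and false null hypotheses.

Given an estimate $A$ of the bias matrix $\Delta$, we use the corrected correlation
\begin{equation}\label{eq:rho}
\wh\rho_{jk}=\frac{S_{jk}-A_{jk}}{(S_{jj}S_{kk})^{1/2}}.
\end{equation}
The ordinary residual correlation has $A=0$. If all columns of $D$ equal one vector of length $n^{1/2}r$, then every entry of $\Delta$ is $r^2$, and that choice misses all pairs when $\nu$ is large.

\subsection{Bias-Corrected Residual Correlation Estimator}\label{sec:est}

The matrix $\Delta$ is a Gram matrix of vectors of length at most $r$. To reproduce most of its entries with accuracy $n^{-1/2}$, about $\nu\log(ep/\nu)$ bits per vector suffice. Each row of $S$ has $p-1$ off-diagonal entries from which to learn these bits. The rounding error is spread over all $p^2$ entries, so we compare two candidates only where they differ substantially.

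Fix $t\in(0,1]$ and $\kappa\ge1$, and put
\[
\tau=\frac{t}{20\kappa n^{1/2}},\qquad \gamma=\frac{n\tau^2}{1024\kappa^2},\qquad B=\lceil24/\gamma\rceil .
\]
Choose $\eta\in(0,1/6]$ with $3\eta\log\{e/(3\eta)\}\le\gamma/4$. The constants $\gamma,B,\eta$ depend only on $(t,\kappa)$. We write $\langle G,A\rangle=\sum_{j,k}G_{jk}A_{jk}$, and $|G|$ for the number of nonzero entries of $G$.

\medskip\noindent\emph{Step 1: compressed bias matrices.} For $v=1,\dots,p$, let
\[
q_v=\lceil Bv\log(ep/v)\rceil,\qquad g_v=Bq_v .
\]
Both sequences are nondecreasing, and $q_v\ge\log(ep)$. Call $v$ \emph{admissible} if $g_v\log(ep)\le n$. Let $\calA_v$ be the set of matrices
\[
A_{jk}=(v/n)^{1/2}\sin\Big(\frac{\pi\,x_j\trans x_k}{2q_v}\Big),\qquad x_1,\dots,x_p\in\{-1,1\}^{q_v}.
\]

\noindent\emph{Step 2: patterns.} Take an admissible $v$, two matrices $A,A'\in\bigcup_{w\le v}\calA_w$, and a nonempty set $U\subset\{1,\dots,p\}$. For each $j\in U$, list in increasing order the $k\in U\setminus\{j\}$ with $|A_{jk}-A'_{jk}|>7\tau$. Cut the list into consecutive blocks of length $g_v$, and discard an incomplete last block.

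If every $j\in U$ has a block, select one block for each $j$. Set $G_{jk}=\mathrm{sign}(A_{jk}-A'_{jk})$ when $j\in U$ and $k$ is in the block selected for $j$, and set $G_{jk}=0$ otherwise. Every matrix $G$ obtained in this way is called a \emph{pattern}. It need not be symmetric, and $|G|=|U|g_v$.

A \emph{trimmed pattern} is obtained from a pattern $G$ by setting at most $3\eta|G|$ entries to zero. A graph is \emph{scattered} if, for every pattern $G$, at most $\eta|G|$ nonzero entries of $G$ lie on its edges. None of these objects depends on the data.

\medskip\noindent\emph{Step 3: selection.} A \emph{candidate} $(v,A,O)$ consists of an admissible $v$, a matrix $A\in\calA_v$, and a set $O$ of pairs to be ignored. It is \emph{feasible} if there is a scattered graph $H$ such that
\begin{equation}\label{eq:feas}
|\langle G',S-A\rangle|\le3\tau|G'|\quad\text{for every trimmed pattern $G'$ vanishing on $O\cup H$.}
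\end{equation}
Let $(\wh v,\wh A,\wh O)$ minimize the cost $pg_v+|O|$ among feasible candidates, with ties broken by a fixed rule. Under \eqref{eq:cond} the level $v=1$ is admissible, and taking $O$ to be all pairs gives a feasible candidate. Our estimator is \eqref{eq:rho} with $A=\wh A$. It uses neither $r$ nor any information about the graph.

\section{Efficiency Theory}\label{sec:theory}

Throughout, let
\[
\psi=p\,\bar\nu\log(ep/\bar\nu),\qquad \bar\nu=\min(\nu,p).
\]
We write $\mathbb G(p,\theta)$ for the random graph that contains each pair independently with probability $\theta$.

\subsection{Upper Bound}

\begin{Th}\label{thm:upper}
Fix $t\in(0,1]$ and $\kappa\ge1$. There are positive constants $c_0,\theta_0,C$, depending only on $(t,\kappa)$, such that under \eqref{eq:cond} the estimator of Section \ref{sec:est} has the following properties.

\emph{(a)} For all $D\in\calD(r)$ and $\Sigma\in\calS(\kappa)$,
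\[
\E N_t(\wh\rho)\le C\{\psi+|H(\Sigma)|\}.
\]

\emph{(b)} Let $H\sim\mathbb G(p,\theta)$ with $\theta\le\theta_0$. With probability at least $1-1/p$ over $H$,
\[
\E N_t(\wh\rho)\le C\psi
\]
simultaneously for all $D\in\calD(r)$ and all $\Sigma\in\calS(\kappa)$ with $H(\Sigma)\subset H$.
\end{Th}

In part (b), both the regression errors and the values on the edges may be chosen after the graph is drawn. If the expected degree is much larger than $\nu\log(ep/\nu)$, the affected pairs are negligible even in comparison with the true edges.

\subsection{Lower Bounds}

The next theorem shows that $\psi$ cannot be improved, including its logarithm, and that the second term in Theorem \ref{thm:upper}(a) cannot be deleted in general. It also gives an impossibility result directly in terms of power. Let $\Sigma^{jk}$ be the identity matrix with entries $(j,k)$ and $(k,j)$ replaced by $hn^{-1/2}$.

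\begin{Th}\label{thm:lower}
There are positive constants $c_0,c,C$ such that the following statements hold under \eqref{eq:cond} when $\min(\nu,p)\ge C$. The constants are absolute in \emph{(a)} and \emph{(b)}, and depend on $(h,\varepsilon)$ in \emph{(c)}.

\emph{(a)} For $\Sigma=I$, every estimator satisfies $\sup_{D\in\calD(r)}\E N_1(\wh\rho)\ge c\psi$.

\emph{(b)} Let $b$ be an integer with $2\le b\le\min(p,n^{1/2}/12)$. Every estimator has $\E N_1(\wh\rho)\ge cpb$ for some $D\in\calD(r)$ and some $\Sigma\in\calS(2)$ whose graph has all degrees less than $b$.

\emph{(c)} Let $h,\varepsilon>0$. There is a set $T$ of at least $cp\bar\nu$ pairs such that, for any tests $\varphi_{jk}$, some $D\in\calD(r)$ satisfies
\[
\frac1{|T|}\sum_{\{j,k\}\in T}\big(\E_{D,\Sigma^{jk}}\varphi_{jk}-\E_{D,I}\varphi_{jk}\big)\le\varepsilon .
\]
If $\nu\ge Cp$, then $T$ can be the set of all pairs.
\end{Th}

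Since $N_t\ge N_1$ for $t\le1$, under the conditions of the two theorems we obtain
\[
\inf_{\wh\rho}\ \sup_{D\in\calD(r)}\ \sup_{\Sigma\in\calS(\kappa):\,|H(\Sigma)|\le C_1\psi}\E N_t(\wh\rho)\ \asymp\ \psi
\]
for each fixed $C_1\ge0$. This is the result announced in \eqref{eq:main}.

\subsection{Asymptotic Expansion and Statistical Inference}

Put $\wt\epsilon_{ij}=\epsilon_{ij}/\Sigma_{jj}^{1/2}$. The efficient expansion of \citet{tang2026} for the pair $\{j,k\}$ is
\begin{equation}\label{eq:exp}
n^{1/2}(\wh\rho_{jk}-\rho_{jk})=n^{-1/2}\sum_{i=1}^n\Big\{\wt\epsilon_{ij}\wt\epsilon_{ik}-\frac{\rho_{jk}}2\big(\wt\epsilon_{ij}^{\,2}+\wt\epsilon_{ik}^{\,2}\big)\Big\}+o_p(1).
\end{equation}
We call an estimator \emph{efficient at almost all pairs} over a sequence of classes if, for every sequence $(D,\Sigma)$ in those classes, \eqref{eq:exp} holds uniformly outside a nonrandom set of $o(p^2)$ pairs. The exceptional set may depend on $(D,\Sigma)$.

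\begin{Th}\label{thm:threshold}
Let $n,p\to\infty$ with $\nu\ge1$ and $r^2\log p\to0$. Fix $\kappa\ge1$ and a nonnegative sequence $e_n=o(p^2)$. Consider the class of all $D\in\calD(r)$ and $\Sigma\in\calS(\kappa)$ with $|H(\Sigma)|\le e_n$. An estimator that is efficient at almost all pairs over this class exists if and only if
\begin{equation}\label{eq:rate}
r=o\{(p/n)^{1/4}\}.
\end{equation}
\end{Th}

\begin{Cor}\label{cor:wald}
In the setting of Theorem \ref{thm:threshold}, let $\wh\rho$ be efficient at almost all pairs. Along any sequence of nonexceptional pairs with $\rho_{jk}=0$, the test that rejects when $n^{1/2}|\wh\rho_{jk}|>z_{1-\alpha/2}$ has limiting size $\alpha$. If $\rho_{jk}$ alone is changed to $hn^{-1/2}$, for fixed $h$, its power tends to the oracle value $\Phi(h-z_{1-\alpha/2})+\Phi(-h-z_{1-\alpha/2})$.
\end{Cor}

For sparser graphs and known $r$, one eigendecomposition attains the threshold \eqref{eq:rate}. Let $\lambda=C_\kappa(\log p/n)^{1/2}$, with $C_\kappa$ as in \eqref{eq:omega} below. Form $\wt S$ by truncating the off-diagonal entries of $S$ to $[-r^2-\lambda,r^2+\lambda]$ and setting the diagonal to zero. Let $\wt A$ be the Frobenius projection of $\wt S$ onto $\{A\succeq0:\mathrm{tr}\,A\le pr^2\}$, and let $\wt\rho$ be \eqref{eq:rho} with $A=\wt A$.

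\begin{Pro}\label{prop:spectral}
Under the conditions of Theorem \ref{thm:upper}\emph{(a)},
\[
p^{-2}\,\E N_t(\wt\rho)\le C\Big[(\nu/p)^{1/2}+r^2+p^{-2}\{|H(\Sigma)|+p\}(\nu+\log p)\Big].
\]
Hence, in the setting of Theorem \ref{thm:threshold} with $e_n=O(p)$, the estimator $\wt\rho$ is efficient at almost all pairs whenever \eqref{eq:rate} holds.
\end{Pro}

\begin{Rem}[Cross-fitting]
The bounds are conditional on the training data, so they apply to each half of a cross-fitted sample. Suppose that the error matrix of each half lies in $\calD(r)$ with probability tending to one. Under \eqref{eq:rate}, averaging the two corrected estimators gives \eqref{eq:exp} for the full sample at almost all pairs.
\end{Rem}

\section{Graph Recovery}\label{sec:graph}

We now ask how strong the edges must be for the graph itself to be recovered. Let $H\sim\mathbb G(p,\theta)$, with expected degree $s=\theta(p-1)$. For a graph estimator $\wh H$, define
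\[
R(\wh H)=\frac2{ps}\,\E_H\sup_{D,\Sigma}\E_{D,\Sigma}|\wh H\triangle H| .
\]
The supremum is over $D\in\calD(r)$ and $\Sigma\in\calS(\kappa)$ with $H(\Sigma)=H$ and $|\Sigma_{jk}|\ge\beta$ on $H$. It is taken to be zero if there is no such $\Sigma$. The empty graph has risk at most one, and $R\to0$ is almost exact recovery.

Let $\calK=\{A\succeq0:\max_jA_{jj}\le r^2\}$. Given $r$ and $\beta$, solve a semidefinite program and threshold:
\begin{equation}\label{eq:sdp}
\check A\in\mathop{\rm argmin}_{A\in\calK}\sum_{j<k}\big(|S_{jk}-A_{jk}|-\lambda\big)_+,\qquad
\check H=\big\{\{j,k\}:|S_{jk}-\check A_{jk}|>\beta/2\big\}.
\end{equation}

\begin{Th}\label{thm:graph}
Fix $\kappa\ge2$ and $\zeta>0$. Let $p\to\infty$, $r\le1$ and $\log p\le s\le\min(p^{1-\zeta},n/\log p)$. Put
\[
\beta_*=(\log p/n)^{1/2}+r^2s^{-1/2}.
\]

\emph{(a)} If $\beta/\beta_*\to\infty$, then $R(\check H)=O(\beta_*/\beta+p^{-2})\to0$.

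\emph{(b)} If $\beta/\beta_*\to0$, then $\liminf R(\wh H)\ge1$ for every estimator $\wh H$.
\end{Th}

The proof shows that the parameter set is nonempty with probability tending to one when $\beta s^{1/2}$ is small. Part (a) thus covers a nontrivial range of signals whenever $r\to0$ and $s\log p=o(n)$. Regression error leaves the order of the oracle threshold unchanged precisely when $s\gtrsim nr^4/\log p$. Denser random graphs are easier to recover because small regression errors can imitate a few edges at each vertex, but cannot imitate many randomly placed ones.

\clearpage
\setcounter{equation}{0}\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theLem}{S.\arabic{Lem}}

\section*{Supplementary Materials}

\section{Preliminary Results}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Two standard bounds are used \citep[Chapters 4 and 7]{vershynin2018}. An $n\times g$ standard Gaussian matrix has norm above $n^{1/2}+g^{1/2}+x$ with probability at most $e^{-x^2/2}$. Also, $\E\|S^\circ-\Sigma\|\le C\|\Sigma\|\{(p/n)^{1/2}+p/n\}$.

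For $D\in\calD(r)$ and $\Sigma\in\calS(\kappa)$, each $K_{jk}$ is centered Gaussian with variance at most $4\kappa r^2/n$. Together with Bernstein's inequality, this gives a constant $C_\kappa$ such that, for $\log p\le n$ and $\lambda=C_\kappa(\log p/n)^{1/2}$, the event
\begin{equation}\label{eq:omega}
\Omega=\Big\{\max_{j,k}|S^\circ_{jk}-\Sigma_{jk}|\le\lambda/2,\ \ \max_{j,k}|K_{jk}|\le r\lambda/2\Big\}
\end{equation}
has probability at least $1-p^{-3}$.

If $\Sigma_1,\Sigma_2\succeq aI$, the sum of the two Kullback--Leibler divergences between $N(0,\Sigma_1)$ and $N(0,\Sigma_2)$ is $\frac12\|\Sigma_1^{-1/2}(\Sigma_1-\Sigma_2)\Sigma_2^{-1/2}\|_F^2$. Hence
\begin{equation}\label{eq:kl}
\mathrm{KL}\{N(0,\Sigma_1)^{\otimes n},N(0,\Sigma_2)^{\otimes n}\}\le\frac{n}{2a^2}\|\Sigma_1-\Sigma_2\|_F^2 .
\end{equation}
For any event $\mathcal E$, the data processing inequality gives
\begin{equation}\label{eq:dp}
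P'(\mathcal E)\log\{1/P(\mathcal E)\}\le\mathrm{KL}(P',P)+\log2 .
\end{equation}

The first lemma reduces recovery of the oracle correlation to estimation of $\Delta$.

\begin{Lem}\label{lem:reduce}
Assume \eqref{eq:cond}, with $c_0$ sufficiently small in terms of $(t,\kappa)$. On $\Omega$, we have $|K_{jk}|\le\tau/2$ and $S_{jj}\in[1/(2\kappa),2\kappa]$. Moreover, for any $A$ in \eqref{eq:rho} and all $j\ne k$,
\[
\big|(S_{jj}S_{kk})^{1/2}(\wh\rho_{jk}-\rho^\circ_{jk})-(\Delta_{jk}-A_{jk})\big|\le\tau+4\kappa r^2|\Sigma_{jk}| .
\]
\end{Lem}

\begin{proof}
Condition \eqref{eq:cond} gives $r^2\le c_0/\log2$, $n\ge(\log p)^2/c_0^2$ and $r\lambda\le C_\kappa(c_0/n)^{1/2}$. So $r$ and $\lambda$ are as small as we wish, and $r\lambda\le\tau\le r^2$. Therefore $|K_{jk}|\le\tau/2$ and $|S_{jj}-S^\circ_{jj}|\le2r^2$, and both $S_{jj}$ and $S^\circ_{jj}$ lie in $[1/(2\kappa),2\kappa]$. The expression inside the absolute value equals
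\[
K_{jk}+S^\circ_{jk}\Big\{1-\Big(\frac{S_{jj}S_{kk}}{S^\circ_{jj}S^\circ_{kk}}\Big)^{1/2}\Big\}.
\]
The factor in braces has absolute value at most $4\kappa r^2$. Finally, $|S^\circ_{jk}|\le|\Sigma_{jk}|+\lambda/2$, and $2\kappa r^2\lambda\le\tau/2$ when $4\kappa r\le1$.
\end{proof}

\begin{Lem}\label{lem:round}
If $D\in\calD(r)$ and $v$ is an integer with $\nu\le v\le p$, there is $A\in\calA_v$ such that $|A_{jk}-\Delta_{jk}|\le\tau$ for all but at most $pv$ pairs.
\end{Lem}

\begin{proof}
Put $a=(v/n)^{1/2}\ge r^2$. The columns of $D/(na)^{1/2}$ have length at most one. By appending mutually orthogonal components, we obtain unit vectors $w_j$ with $w_j\trans w_k=\Delta_{jk}/a$ for $j\ne k$.

Let $\xi_1,\dots,\xi_{q_v}$ be independent standard Gaussian vectors, and put $x_{jl}=\mathrm{sign}(\xi_l\trans w_j)$. Then $\E x_{jl}x_{kl}=(2/\pi)\arcsin(\Delta_{jk}/a)$. Since the sine function is 1-Lipschitz, Hoeffding's inequality shows that the corresponding $A\in\calA_v$ satisfies
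\[
P(|A_{jk}-\Delta_{jk}|>\tau)\le2\exp\Big(-\frac{2q_vn\tau^2}{\pi^2v}\Big)\le\frac{2v}{ep}.
\]
Here we used $2Bn\tau^2\ge\pi^2$. The expected number of such pairs is less than $pv$, so some realization has the stated property.
\end{proof}

The next lemma controls the noise on all patterns at once. The entries of $S^\circ$ cannot be treated as independent, since $p$ may greatly exceed $n$. The proof uses the sparsity of the rows of a pattern instead.

\begin{Lem}\label{lem:pattern}
Let $\log p\le n$ and $\Sigma\in\calS(\kappa)$.

\emph{(a)} With probability at least $1-8/p$, every trimmed pattern satisfies $|\langle G',S^\circ-\Sigma\rangle|\le\tau|G'|$.

\emph{(b)} If $\theta\le\theta_0=(2e)^{-2/\eta}$, then $\mathbb G(p,\theta)$ is scattered with probability at least $1-1/p$.
\end{Lem}

\begin{proof}
We first count the patterns of level $v$ with $|U|=u$. There are at most $p^u$ choices of $U$ and $p^u$ choices of blocks. A pattern depends on $A$ and $A'$ only through their restrictions to $U\times U$, and each restriction has at most $p2^{uq_v}$ possible values. Since $q_v\ge\log(ep)$, the number of patterns is at most
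\begin{equation}\label{eq:count}
p^{2u+2}4^{uq_v}\le e^{6uq_v}\le e^{\gamma ug_v/4}.
\end{equation}
Each pattern yields at most $\{e/(3\eta)\}^{3\eta ug_v}\le e^{\gamma ug_v/4}$ trimmed patterns, all with $|G'|\ge ug_v/2$. Also, $\gamma g_v/2\ge12\log(ep)$, and so
\begin{equation}\label{eq:sum}
\sum_{v\le p}\sum_{u\ge1}2e^{-\gamma ug_v/2}\le1/p .
\end{equation}

(a) Let $\bar E$ be an independent copy of $E$, and put $\bar S=n^{-1}\bar E\trans\bar E$. For a fixed trimmed pattern, $\mathrm{var}\langle G',\bar S\rangle\le2\kappa^2|G'|/n$. Since $|G'|\ge12/\gamma$, Chebyshev's inequality gives $|\langle G',\bar S-\Sigma\rangle|\le\tau|G'|/2$ with probability at least $1/2$. Apply this, conditionally on $E$, to the first trimmed pattern that violates (a). The failure probability in (a) is thus at most
\[
2P\big(|\langle G',S^\circ-\bar S\rangle|>\tau|G'|/2\text{ for some }G'\big).
\]
The matrices $Y=(E+\bar E)/\sqrt2$ and $V=(E-\bar E)/\sqrt2$ are independent copies of $E$, and $n(S^\circ-\bar S)=Y\trans V+V\trans Y$. The failure probability is therefore at most
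\begin{equation}\label{eq:dec}
4P\big(|\langle G',Y\trans V\rangle|>n\tau|G'|/4\text{ for some }G'\big).
\end{equation}

Let $\bar g=\min\{p,\lfloor n/\log(ep)\rfloor\}$. Any $\bar g$ given columns of $V$ form a matrix of norm at most $4(\kappa n)^{1/2}$, except with probability $e^{-2n}$. There are at most $e^n$ such sets of columns. Thus, except with probability $e^{-n}\le1/p$,
\[
\|Vx\|^2\le16\kappa n\|x\|^2\quad\text{for all $x$ with at most $\bar g$ nonzero entries.}
\]
By admissibility, this applies to every row of every trimmed pattern. Conditionally on such a $V$, the variable $\langle G',Y\trans V\rangle=\langle Y,V(G')\trans\rangle$ is centered Gaussian with variance at most $\kappa\|V(G')\trans\|_F^2\le16\kappa^2n|G'|$. Its absolute value exceeds $n\tau|G'|/4$ with probability at most
\[
2\exp\{-n\tau^2|G'|/(512\kappa^2)\}\le2e^{-\gamma ug_v}.
\]
By the two counting bounds and \eqref{eq:sum}, expression \eqref{eq:dec} is at most $8/p$.

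(b) The nonzero entries of a pattern $G$ occupy at most $|G|$ unordered pairs, each at most twice. If more than $\eta|G|$ of these entries lie on edges, then more than $\eta|G|/2$ of the pairs are edges. This has probability at most $2^{|G|}\theta^{\eta|G|/2}\le e^{-|G|}$. Since $\gamma<1$, the claim follows from \eqref{eq:count} and \eqref{eq:sum}.
\end{proof}

The last lemma is deterministic. It shows that two feasible candidates of low cost must agree at most pairs.

\begin{Lem}\label{lem:compare}
Let $(v,A,O)$ and $(v',A',O')$ be feasible, and put $g=g_{\max(v,v')}$. Then the set $F$ of pairs with $|A_{jk}-A'_{jk}|>7\tau$ satisfies
\[
|F|\le pg+(|O|+|O'|)/\eta .
\]
\end{Lem}

\begin{proof}
For $j\in U\subset\{1,\dots,p\}$, let $f_j(U)$ and $o_j(U)$ be the numbers of neighbors of $j$ within $U$ in the graphs $F$ and $O\cup O'$. Start with $U=\{1,\dots,p\}$, and repeatedly delete a vertex with
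\[
f_j(U)<g+o_j(U)/\eta .
\]
If all vertices are deleted, summing these inequalities proves the lemma, because each edge is counted once.

Otherwise we reach a nonempty $U$ with $f_j\ge g+o_j/\eta$ for every $j\in U$. In Step 2 of Section \ref{sec:est}, applied at level $\max(v,v')$, vertex $j$ has $b_j=\lfloor f_j/g\rfloor\ge1$ blocks. Moreover, $b_jg>f_j-g\ge o_j/\eta$. One of its blocks therefore contains at most $\eta g$ pairs from $O\cup O'$. Selecting these blocks gives a pattern $G$ with at most $\eta|G|$ nonzero entries on $O\cup O'$.

Let $H$ and $H'$ be the scattered graphs that certify feasibility. Set to zero the entries of $G$ on $O\cup O'\cup H\cup H'$. At most $3\eta|G|$ entries are removed, so the result $G'$ is a nonzero trimmed pattern. Condition \eqref{eq:feas} applies to it for both candidates, and gives
\[
7\tau|G'|<\langle G',A-A'\rangle\le|\langle G',S-A\rangle|+|\langle G',S-A'\rangle|\le6\tau|G'| .
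\]
This is a contradiction.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $\nu>p$, then $\psi=p^2$ and there is nothing to prove. Assume $\nu\le p$. We show that
\begin{equation}\label{eq:general}
\E N_t(\wh\rho)\le C(\psi+|O_0|)
\end{equation}
whenever $H(\Sigma)\subset O_0\cup H$ for a scattered graph $H$. Part (a) follows by taking $H=\emptyset$. Part (b) follows from Lemma \ref{lem:pattern}(b) by taking $O_0=\emptyset$.

Let $v^*=\lceil\nu\rceil$. This level is admissible for small $c_0$, because
\[
g_{v^*}\log(ep)\le3B^2n\{r^2\log(ep)\}^2\le n .
\]
Take $A^*\in\calA_{v^*}$ from Lemma \ref{lem:round}, let $Q$ be its set of exceptional pairs, and put $O^*=Q\cup O_0$. The candidate $(v^*,A^*,O^*)$ has cost at most $C\psi+|O_0|$.

Work on the intersection of $\Omega$ and the event in Lemma \ref{lem:pattern}(a), which has probability at least $1-9/p$. If a trimmed pattern $G'$ vanishes on $O^*\cup H$, then $\langle G',\Sigma\rangle=0$. Thus
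\[
|\langle G',S-A^*\rangle|\le|\langle G',S^\circ-\Sigma\rangle|+|\langle G',\Delta-A^*\rangle|+|\langle G',K\rangle|\le3\tau|G'| .
\]
So this candidate is feasible, and the selected candidate has no larger cost. By Lemma \ref{lem:compare} and the bound on $|Q|$, we have $|\wh A_{jk}-\Delta_{jk}|\le8\tau$ for all but $C(\psi+|O_0|)$ pairs.

Since $\|\Sigma\|_F^2\le p\kappa^2$, the number of pairs with $4\kappa r^2|\Sigma_{jk}|>\tau$ is at most $16\kappa^4pr^4/\tau^2\le Cp\nu$. At every pair outside these two sets, Lemma \ref{lem:reduce} gives
\[
|\wh\rho_{jk}-\rho^\circ_{jk}|\le2\kappa(8\tau+2\tau)=tn^{-1/2}.
\]
The excluded event contributes at most $9p\le9\psi$ to the expectation. This proves \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Every estimator has the form \eqref{eq:rho}, with $A_{jk}=S_{jk}-\wh\rho_{jk}(S_{jj}S_{kk})^{1/2}$. We begin with a reduction used in (a) and (b).

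Let $\Sigma=I$, and draw the rows of $D$ independently from $N(0,\Gamma)$, where $\max_j\Gamma_{jj}\le r^2/2$. The rows of $W$ are then independent $N(0,I+\Gamma)$ vectors. By Bernstein's inequality,
\[
\max_{j,k}|\Delta_{jk}-\Gamma_{jk}|\le Cr^2(\log p/n)^{1/2}\le\min(r^2/2,n^{-1/2})
\]
with probability at least $1-p^{-3}$. On this event $D\in\calD(r)$. If $\Omega$ also holds, Lemma \ref{lem:reduce} with $t=\kappa=1$ shows that every pair not counted by $N_1$ has $|A_{jk}-\Gamma_{jk}|<4n^{-1/2}$. Therefore
\begin{equation}\label{eq:bayes}
\sup_{D\in\calD(r)}\E_{D,I}N_1\ \ge\ \E\,\#\{j<k:|A_{jk}-\Gamma_{jk}|\ge4n^{-1/2}\}-1 ,
\end{equation}
where the expectation on the right is under $N(0,I+\Gamma)^{\otimes n}$.

\medskip\noindent(a) Put
\[
d=\lfloor\min(\nu/256,c_1p)\rfloor,\qquad y=\frac p{2d},\qquad b=\Big\lfloor\frac{\log y}{1028}\Big\rfloor,\qquad J=\lfloor y/b\rfloor .
\]
Choose the absolute constant $c_1$ so small that $b\ge1$, and then $C$ so large that $d\ge1$. We have $J\ge y^{1/2}$, and hence
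\[
\log J\ge514b,\qquad p/4\le dJb\le p/2,\qquad pdb\ge c\psi .
\]

Take disjoint clusters $C_{l,a}$ of $b$ responses each, for $l\le d$ and $a\le J$. Take a further set $\mathcal R$ of $dJb$ responses. Draw labels $\omega_{kl}$, for $k\in\mathcal R$ and $l\le d$, independently and uniformly from $\{1,\dots,J\}$. Let $\xi_{l,a}$ be independent standard normal variables, and put $x^2=8(d/n)^{1/2}\le r^2/2$. Let $\Gamma_\omega$ be the covariance matrix of the vector $\delta$ defined by
\[
\delta_j=x\,\xi_{l,a}\quad(j\in C_{l,a}),\qquad \delta_k=xd^{-1/2}\sum_{l=1}^d\xi_{l,\omega_{kl}}\quad(k\in\mathcal R),
\]
with all other coordinates zero. Its diagonal entries are at most $x^2$. For $j\in C_{l,a}$ and $k,k'\in\mathcal R$,
\[
(\Gamma_\omega)_{jk}=8n^{-1/2}\,1\{\omega_{kl}=a\},\qquad(\Gamma_\omega)_{kk'}=8(nd)^{-1/2}\,\#\{l:\omega_{kl}=\omega_{k'l}\}.
\]

Fix $(k,l)$ and condition on all other labels. Let $n_a$ be the number of $k'\ne k$ with $\omega_{k'l}=a$. The average of $n_a$ over $a$ is at most $db$. Changing $\omega_{kl}$ from $a$ to $a'\ne a$ changes $\Gamma_\omega$ by a matrix with squared Frobenius norm
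\[
2\Big\{\frac{128b}n+\frac{64(n_a+n_{a'})}{nd}\Big\}.
\]
The average of this expression over $(a,a')$ is at most $512b/n$. The conditional mutual information between $\omega_{kl}$ and $W$ is bounded by the average pairwise divergence, so by \eqref{eq:kl} it is at most $256b$. By Fano's inequality, every estimator of $\omega_{kl}$ errs with probability at least
\[
1-(256b+\log2)/\log J\ge1/2 .
\]

Estimate $\omega_{kl}$ by an index $a$ that maximizes $\#\{j\in C_{l,a}:A_{jk}>4n^{-1/2}\}$. Suppose that this estimate is wrong, and that the true cluster has count $z$. The selected cluster has count at least $z$. Hence at least $(b-z)+z=b$ pairs joining $k$ to these two clusters have $|A_{jk}-(\Gamma_\omega)_{jk}|\ge4n^{-1/2}$. These sets of pairs are disjoint for different $(k,l)$. Averaging \eqref{eq:bayes} over $\omega$ gives
\[
\sup_{D\in\calD(r)}\E_{D,I}N_1\ge|\mathcal R|\,db/2-1\ge pdb/8-1\ge c\psi ,
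\]
after decreasing $c$.

\medskip\noindent(b) Let $\Gamma$ have $\lfloor p/b\rfloor$ diagonal blocks of size $b$, with all entries in the blocks equal to $12n^{-1/2}$ and zeros elsewhere. Then $I+\Gamma\in\calS(2)$, and $\Gamma_{jj}\le r^2/2$ when $\nu\ge576$. The law of $W$ under $(D,\Sigma)=(0,I+\Gamma)$ is the law used in \eqref{eq:bayes}.

There are at least $p(b-1)/4$ pairs inside blocks. Those with $A_{jk}\le6n^{-1/2}$ are counted on the right of \eqref{eq:bayes}. Those with $A_{jk}>6n^{-1/2}$ are counted by $N_1$ under $(0,I+\Gamma)$ on the event $\Omega$, by Lemma \ref{lem:reduce} with $t=1$ and $\kappa=2$. Thus
\[
\sup_{D\in\calD(r)}\E_{D,I}N_1+\E_{0,I+\Gamma}N_1\ge p(b-1)/4-2,
\]
which proves (b).

\medskip\noindent(c) Fix an integer $L\ge\max(2,5/\varepsilon)$. Let $M$ be a symmetric $d\times d$ matrix with zero diagonal. Its entries above the diagonal are independent and uniform on $L$ points, spaced one apart and centered at zero. The standard bound for independent bounded centered entries gives $\E\|M\|\le C_2Ld^{1/2}$ \citep[Corollary 4.4.8]{vershynin2018}. Replace $M$ by zero if $\|M\|>C_2L^2d^{1/2}$, which happens with probability at most $1/L$.

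Choose $d=\min\{p,\lfloor\nu/(4C_2L^2h)^2\rfloor\}\ge2$. Let $\bar M$ have $\lfloor p/d\rfloor$ independent diagonal blocks of this kind and zeros elsewhere. Let $T$ be the set of pairs inside blocks. Then $|T|\ge p(d-1)/4\ge cp\bar\nu$, and $T$ contains all pairs if $\nu\ge Cp$.

The matrix $\Gamma=(r^2/4)I+hn^{-1/2}\bar M$ is positive semidefinite. Given $\bar M$, draw the rows of $D$ independently from $N(0,\Gamma)$. For $\{j,k\}\in T$, replacing $\Sigma=I$ by $\Sigma^{jk}$ has the same effect on the law of $W$ as adding one to $\bar M_{jk}$ and $\bar M_{kj}$. This shift changes the law of $\bar M$ by at most $3/L$ in total variation: $1/L$ for the shift and $2/L$ for the truncation. So the prior mean of the average displayed in (c) is at most $3/L$.

The prior probability that $D\notin\calD(r)$ is at most $pP(\chi_n^2>4n)\le pe^{-0.8n}\le1/L$. Conditioning on $D\in\calD(r)$ therefore changes that mean by at most $2/L$. Some $D\in\calD(r)$ has average at most $5/L\le\varepsilon$.
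\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By a Taylor expansion in the three standardized sample moments, the oracle correlation satisfies \eqref{eq:exp} uniformly over all pairs. It follows that efficiency at almost all pairs is equivalent to
\begin{equation}\label{eq:equiv}
\sup_{D,\Sigma}\E N_t(\wh\rho)=o(p^2)\quad\text{for every }t>0 .
\end{equation}
Indeed, efficiency implies \eqref{eq:equiv} by summing over pairs. Conversely, under \eqref{eq:equiv} there are $t_n\to0$ and positive $a_n\to0$ with $\E N_{t_n}\le a_np^2$. At most $a_n^{1/2}p^2$ pairs then have $P(n^{1/2}|\wh\rho_{jk}-\rho^\circ_{jk}|>t_n)>a_n^{1/2}$, and these form the exceptional set.

Condition \eqref{eq:rate} says that $\nu/p\to0$, which implies $\psi=o(p^2)$. For each fixed integer $i\ge1$, Theorem \ref{thm:upper}(a) gives an estimator with $\sup\E N_{1/i}=o(p^2)$. Letting $i$ increase sufficiently slowly with $n$ yields \eqref{eq:equiv}.

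If \eqref{eq:rate} fails, then $\nu/p$ is bounded away from zero along a subsequence. Along it, $\psi\ge cp^2$ and $\min(\nu,p)\to\infty$. Theorem \ref{thm:lower}(a) rules out \eqref{eq:equiv} for $t=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:wald}]
The size follows from \eqref{eq:exp}. With $D$ fixed, $\wh\rho_{jk}-\rho^\circ_{jk}$ is the same function of $E$ under the null and the alternative. By \eqref{eq:kl}, the divergence between the two laws of $E$ is bounded. By \eqref{eq:dp}, the relation $n^{1/2}(\wh\rho_{jk}-\rho^\circ_{jk})=o_p(1)$ therefore persists under the alternative. There $n^{1/2}\rho^\circ_{jk}$ converges in distribution to $N(h,1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:spectral}]
On $\Omega$, no off-diagonal entry outside $H(\Sigma)$ is truncated. Hence $\wt S=\Delta+(S^\circ-\Sigma)+M$, where $M_{jk}=K_{jk}$ on nonedges, and $|M_{jk}|\le2(r^2+\lambda)$ on edges and on the diagonal.

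Put $Y=\wt A-\Delta$. The matrix $\Delta$ belongs to the convex set onto which we project, and $Y$ has nuclear norm at most $2pr^2$. Thus
\[
\|Y\|_F^2\le\langle\wt S-\Delta,Y\rangle\le2pr^2\|S^\circ-\Sigma\|+\|M\|_F\|Y\|_F ,
\]
and so $\|Y\|_F^2\le4pr^2\|S^\circ-\Sigma\|+\|M\|_F^2$. Using $\E\|K\|_F^2\le4\kappa p^2r^2/n$, we obtain
\[
n\,\E(\|Y\|_F^2\,1_\Omega)\le C\big[p(p\nu)^{1/2}+p^2r^2+\{|H(\Sigma)|+p\}(\nu+\log p)\big].
\]
By Lemma \ref{lem:reduce}, $N_t(\wt\rho)\le\|Y\|_F^2/(8\tau)^2+|H(\Sigma)|$ on $\Omega$. The complement of $\Omega$ contributes at most $1/p$. This proves the bound, and the last assertion follows from \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:graph}]
(a) For large $p$, we have $\theta\le1/4$ and $\beta\ge12\lambda$. On $\Omega$, every entry of $S-\Sigma-\Delta$ has absolute value at most $\lambda$. Put $Y=\check A-\Delta$ and $f(x)=(|x|-2\lambda)_+$.

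On a nonedge, the loss in \eqref{eq:sdp} is zero at $\Delta$ and at least $f(Y_{jk})$ at $\check A$. On an edge, replacing $\Delta$ by $\check A$ lowers the loss by at most $|Y_{jk}|\le f(Y_{jk})+2\lambda$. Since $\Delta\in\calK$, optimality gives
\[
\sum_{\{j,k\}\notin H}f(Y_{jk})\le\sum_{\{j,k\}\in H}f(Y_{jk})+2\lambda|H| .
\]
Let $I_{jk}$ be the indicator of $\{j,k\}\in H$, and define
\[
V_H=\sup_{A,A'\in\calK}\sum_{j<k}(I_{jk}-\theta)f(A_{jk}-A'_{jk}).
\]
With $T=\sum_{j<k}f(Y_{jk})$, we obtain $T\le2\theta T+2V_H+2\lambda|H|$. Hence $T\le4V_H+4\lambda|H|$, a bound that depends only on $H$.

We bound $V_H$ by the max-norm argument of \citet{srebro2005}. Let $\sigma_{jk}$ be independent random signs. Symmetrization, the contraction inequality and Grothendieck's inequality give
\[
\E V_H\le C\,\E\sup_{A\in\calK}\Big|\sum_{j<k}\sigma_{jk}I_{jk}A_{jk}\Big|\le Cr^2\,\E\max_{x,x'\in\{-1,1\}^p}\sum_{j<k}\sigma_{jk}I_{jk}x_jx'_k .
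\]
Given $H$, the last maximum is over $4^p$ sub-Gaussian variables with variance proxy $|H|$. Therefore $\E V_H\le Cr^2\E(p|H|)^{1/2}\le Cr^2ps^{1/2}$.

A misclassified pair has $|Y_{jk}|\ge\beta/2-\lambda$, and hence $f(Y_{jk})\ge\beta/4$. So $|\check H\triangle H|\le4T/\beta$ on $\Omega$. Taking expectations gives
\[
R(\check H)\le C(\lambda+r^2s^{-1/2})/\beta+p^{-2}.
\]

(b) Let $M$ be the adjacency matrix of $H$ with independent random signs on its edges. We use Corollary 3.12 of \citet{bandeira2016}. It concerns a symmetric $p\times p$ matrix with independent, symmetrically distributed entries bounded by one, whose variances sum to at most $s$ in each row. The norm of such a matrix exceeds $3s^{1/2}+x$ with probability at most $pe^{-cx^2}$. Since $s\ge\log p$, there is $C_3$ with
\[
P(\|M\|>C_3s^{1/2})\le p^{-3}.
\]
Our assumptions give $\beta s^{1/2}\to0$. Thus, for large $p$, $I+\beta M\in\calS(2)$ whenever $\|M\|\le C_3s^{1/2}+2$. By passing to subsequences, it suffices to treat two cases.

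\emph{Case 1: $\beta=o(r^2s^{-1/2})$.} Take two independent copies $M,M'$, each conditioned to have norm at most $C_3s^{1/2}$, and call their graphs $H,H'$. Put $\Sigma=I+\beta M$. Draw the rows of $D$ independently from $N\{0,(r^2/4)I+\beta M'\}$, which is a valid distribution for large $p$.

The rows of $W$ have covariance $(1+r^2/4)I+\beta(M+M')$, which is symmetric in $(M,M')$. Hence
\[
\E|\wh H\triangle H|=\E|\wh H\triangle H'|\ge\tfrac12\E|H\triangle H'|\ge(1-\theta)ps/2-o(1).
\]
The conditioning inflates probabilities for $H$ by at most $(1-p^{-3})^{-1}$. Also, $P\{D\notin\calD(r)\}\le pe^{-0.8n}=o(p^{-2})$, because $n\ge(\log p)^2$. It follows that $R(\wh H)\ge1-o(1)$.

\emph{Case 2: $n\beta^2=o(\log p)$.} Put $D=0$. Let $\Sigma=I+\beta M$ if $\|M\|\le C_3s^{1/2}+2$, and let $\Sigma=I$ otherwise. The latter event contributes $o(1)$ to the expected number of errors.

Fix a pair and condition on the entries of $M$ at all other pairs. With probability $1-o(1)$, all three possible completions of $M$ have norm at most $C_3s^{1/2}+2$. By \eqref{eq:kl}, the divergence of either completion with an edge from the completion without it is then at most $4n\beta^2$.

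Let $a$ be the conditional probability of declaring an edge when there is none. If $a>\theta$, the conditional error probability is at least $\theta(1-\theta)$. If $a\le\theta$, then $\log(1/a)\ge\zeta\log p-\log2$, and \eqref{eq:dp} shows that a true edge is declared with probability $o(1)$. In both cases the error probability is at least $\theta\{1-o(1)\}$, uniformly over pairs. Summing over pairs gives $R(\wh H)\ge1-o(1)$.
\end{proof}

\end{document}
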